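# FAMILY-WISE SEPARATION RATES FOR COLLECTIONS OF COORDINATE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be the mean of an $n$-dimensional Gaussian vector with known covariance $\sigma^2I_n$. We study the simultaneous testing of the hypotheses "$f$ vanishes on $A$", where $A$ runs over a collection of $N$ sets of coordinates, with fixed error levels whose sum is at most $1/2$. Fromont, Lerasle and Reynaud-Bouret [*Ann. Statist.* **44** (2016) 2533–2563] found the order of the Euclidean minimax Family-Wise Separation Rate over $k$-sparse vectors for singletons, and for nested sets when $k$ is of order $n^\gamma$ with $\gamma<1/2$. We prove that, for every collection of bounded Vapnik–Chervonenkis dimension and every $k$, the squared rate is of order $\sigma^2\{k\ln(1+w/k)+\ln(2N)\}$, where $w$ is the Gaussian width of the collection. This settles the nested problem for all $k$. For collections of arbitrary dimension $V$, we find the order of the rate when $k\le D^\gamma$, where $D$ is the size of the largest set and $\gamma<1/2$, and we find it up to a factor $\sqrt{\ln(2V)}$ when $k=n$. One multiple test, which does not use $k$, gives all the upper bounds.

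*Key words and phrases.* Multiple testing, Family-Wise Error Rate, separation rate, adaptive test, Gaussian width, Vapnik–Chervonenkis dimension.

## 1. Introduction

Once a multiple test controls the Family-Wise Error Rate (FWER), one would like to know how far a hypothesis must be from the truth in order to be rejected. Fromont, Lerasle and Reynaud-Bouret [12] made this question precise with the *Family-Wise Separation Rate* (FWSR). It is the smallest $r$ such that, with prescribed probability, all the hypotheses at distance at least $r$ from the true distribution are rejected together.

Their Theorem 6 bounds the minimax FWSR from below by a separation rate for the single test of the intersection of the hypotheses. They apply it to two problems about a $k$-sparse Gaussian mean $f\in\mathbb R^n$. For the hypotheses "$f_i=0$", their Theorem 7 shows that the rate is $\sigma\sqrt{\ln n}$. For the nested hypotheses "$f_1=\dots=f_i=0$", their Theorem 9 gives the upper bound $\sigma\sqrt{k\ln n}$. This matches their lower bound when $k$ is of order $n^\gamma$ with $\gamma<1/2$. At $k=n$, however, the two bounds are $\sigma n^{1/4}$ and $\sigma\sqrt{n\ln n}$.

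The FWSR has since been used for change-point localisation [11]. Precise minimax results for criteria based on false discovery proportions are given in [2, 16], with one hypothesis per coordinate. General collections of sets have mainly been studied as alternatives to a single null hypothesis. In that setting, Addario-Berry, Broutin, Devroye and Lugosi [3] analyse the scan test through the Gaussian width, and derive lower bounds from overlaps of random sets, following [6]. More recently, Abdalla, Paouris and Vershynin [1] and Zheng and Wang [21] have described Gaussian detection radii through optimisation problems over priors. Detection results do not by themselves determine the FWSR, which we show can be polynomially larger.

We consider the hypotheses "$f$ vanishes on $A$" for a general collection of sets $A$, with independent Gaussian noise of known variance and the Euclidean distance. Our main theorem gives the order of the minimax FWSR for every $k$ and every collection of bounded Vapnik–Chervonenkis (VC) dimension. It recovers the rate for singletons, closes the gap for nested hypotheses, and covers intervals and the hierarchies of groups used in [15].

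Two further theorems make no assumption on the VC dimension $V$. The first gives the order of the rate when $k$ is at most a power $\gamma<1/2$ of the size of the largest set. The second gives the rate up to a factor $\sqrt{\ln(2V)}$ when $f$ is unrestricted. Its lower bound uses the strong control of the FWER, and cannot be obtained from the test of the intersection.

Section 2 sets the notation and recalls the results we use. Section 3 contains the procedure and the theorems. Open questions are listed in Section 4, and the proofs are in Section 5.

## 2. Preliminaries

*Notation.* We observe $X=f+\sigma Z$, with distribution $P_f$, where $Z$ is standard Gaussian in $\mathbb R^n$ and $\sigma>0$ is known. A vector is $k$-sparse if it has at most $k$ nonzero coordinates. For subsets $A,B$ of $\{1,\dots,n\}$, the vector $f_A$ equals $f$ on $A$ and $0$ elsewhere, $Z(A)=\sum_{i\in A}Z_i$, and the distance between $A$ and $B$ is $\delta(A,B)=|A\triangle B|$. The norm $\|\cdot\|$ is Euclidean.

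Throughout, $\alpha,\beta>0$ satisfy $\alpha+\beta\le1/2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts indicate dependence on parameters. We write $\asymp$ for equality up to factors depending only on $\alpha,\beta$. For $1\le k\le n$, set
$$g_k(x)=k\ln(1+x/k).$$
This function is increasing and subadditive, with $g_k(x)\le x$ and $g_k(ax)\le ag_k(x)$ for $a\ge1$. Moreover, $g_k(x)\ge x\ln2$ for $x\le k$.

### 2.1. Multiple tests and the Family-Wise Separation Rate

Let $\mathcal A$ be a collection of $N$ distinct nonempty sets whose union is $\{1,\dots,n\}$. We test the hypotheses $H_A=\{P_f: f_A=0\}$, $A\in\mathcal A$. The Euclidean distance from $P_f$ to $H_A$ is $\|f_A\|$.

A multiple test is a subcollection $\mathcal R=\mathcal R(X)\subset\mathcal A$ of rejected sets, and the other sets are said to be accepted. Following [12], define
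$$\mathrm{FWER}(\mathcal R)=\sup_{f\in\mathbb R^n}P_f(\exists A\in\mathcal R: f_A=0),$$
$$r_k(\mathcal R)=\inf\Big\{r>0:\inf_{f\ k\text{-sparse}}P_f\big(\{A:\|f_A\|\ge\sigma r\}\subset\mathcal R\big)\ge1-\beta\Big\},$$
and $r_k=\inf\{r_k(\mathcal R):\mathrm{FWER}(\mathcal R)\le\alpha\}$. In the notation of [12], $\sigma r_k=m\mathrm{FWSR}^{\alpha,\beta}_{d_2}(\mathcal P_k)$.

### 2.2. Tests of the intersection

Let $\bar r_k$ be the infimum of the $r$ for which some level $\alpha$ test of "$f=0$" has power at least $1-\beta$ at every $k$-sparse $f$ with $\max_A\|f_A\|\ge\sigma r$. Considering the test $\mathbb 1_{\{\mathcal R\ne\varnothing\}}$ gives $r_k\ge\bar r_k$. This is Theorem 6 of [12] in our setting.

Baraud [8] proved that in dimension $p\ge k$, the squared Euclidean separation rate of any level $\alpha$ test of "$f=0$" over $k$-sparse vectors is at least
$$\sigma^2k\ln\Big(1+\frac{p}{k^2}\vee\frac{\sqrt p}{k}\Big);$$
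see also (16) in [12]. His argument bounds a total variation distance, so it covers randomised tests. We apply it first with sparsity $1$, and then to vectors supported by a largest member of $\mathcal A$, with sparsity $k\wedge D$, where $D=\max_A|A|$. This gives
$$\bar r_k^2\ge\ln(1+n)\qquad\text{and}\qquad\bar r_k^2\ge g_k(\sqrt D)/2.\tag{1}$$

### 2.3. Complexity of the collection

Set
$$L=\ln(2N),\qquad w=\mathbb E\max_{A\in\mathcal A}|Z(A)|,$$
so that $\sqrt{2D/\pi}\le w\le\sqrt{2DL}$. The VC dimension of $\mathcal A$ is the largest size of a set $S$ all of whose subsets have the form $A\cap S$ with $A\in\mathcal A$. We denote by $V$ the maximum of this dimension and $1$. We use three classical results.

- *Sauer's lemma.* One has $N\le(n+1)^V$.
- *Haussler's bound* [13]. A family of subsets of a $p$-element set, with VC dimension at most $V$ and pairwise distances at least $y\in\{1,\dots,p\}$, has at most $e(V+1)(2ep/y)^V$ members.
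- *The majorizing measure theorem* [18]. There are subcollections $\mathcal T_p\subset\mathcal A\cup\{\varnothing\}$ with $|\mathcal T_0|=1$ and $|\mathcal T_p|\le2^{2^p}$ such that
$$\max_{A\in\mathcal A}\sum_{p\ge0}2^{p/2}\sqrt{\delta(A,\mathcal T_p)}\le Cw.\tag{2}$$

## 3. Main results

### 3.1. An adaptive multiple test

For each integer $j\ge0$, let $\mu_j=\mathbb E(Z_1^2-j)_+$ and
$$T_{A,j}(x)=\sum_{i\in A}\big\{(x_i^2-j)_+-\mu_j\big\}.$$
Let $\alpha_j=\alpha/\{(j+1)(j+2)\}$, and let $q_j$ be the $(1-\alpha_j)$ quantile of $\max_{A\in\mathcal A}T_{A,j}(Z)$. Define
$$\mathcal R^*=\{A\in\mathcal A: T_{A,j}(X/\sigma)>q_j\text{ for some }j\ge0\}.$$
If $f_A=0$, then $T_{A,j}(X/\sigma)=T_{A,j}(Z)$. Hence $\mathrm{FWER}(\mathcal R^*)\le\sum_j\alpha_j=\alpha$.

The ingredients of this test are standard. Thresholded sums of squares are used for sparse detection in [10, 14], and calibration by the quantile of a maximum underlies the min-$p$ procedures discussed in [12].

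### 3.2. Collections of bounded VC dimension

**THEOREM 1.** *Let $\rho_k=k\ln(1+w/k)+\ln(2N)$. For every collection $\mathcal A$ and every $k\in\{1,\dots,n\}$,*
$$\frac cV\,\rho_k\le\bar r_k^2\le r_k^2\le r_k(\mathcal R^*)^2\le C_{\alpha,\beta}\,\rho_k.$$

*Comments.*

(i) When $V$ is bounded, the minimax FWSR is of order $\sigma\sqrt{\rho_k}$, and $\mathcal R^*$ attains it for all $k$ simultaneously. The statement holds for each individual collection, and not only for the worst one of a given dimension.

(ii) For bounded $V$, the lower bound in Theorem 6 of [12] is therefore always of the right order.

(iii) The factor $1/V$ cannot be improved in general. For the collection of all sets of size $V\le\sqrt n$, one has $\rho_1\ge(V/2)\ln n$, whereas $r_1^2\asymp\ln(1+n)$ by Theorem 3 below.

**COROLLARY 2.** *The following hold for every $k\in\{1,\dots,n\}$, and $\mathcal R^*$ attains each rate.*

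(a) *For the nested sets $\{1,\dots,i\}$, $1\le i\le n$,*
$$r_k^2\asymp k\ln(1+\sqrt n/k).$$

(b) *For all intervals of length at most $D\le n$,*
$$r_k^2\asymp g_k\big(\sqrt{D\ln(en/D)}\big)+\ln(1+n).$$

(c) *If any two members of $\mathcal A$ are nested or disjoint, and the maximal members have sizes $D_1\ge D_2\ge\cdots$, then*
$$r_k^2\asymp g_k\Big(\max_j\sqrt{D_j\ln(1+j)}\Big)+\ln(1+n).$$

*Comments.*

(i) Part (a) shows that the lower bound (19) of [12] is sharp for every $k$. For $k\ge\sqrt n$, the rate is $\sigma n^{1/4}$, in place of the bound $\sigma\sqrt{k\ln n}$ of their Theorem 9.

(ii) By (c), testing a whole hierarchy has the same rate as testing its top level only. For singletons, (c) gives the rate of Theorem 7 of [12].

### 3.3. Arbitrary collections

We now let $V$ be arbitrary. Let $N_k$ be the number of sets of size at most $k$, including the empty set, that are contained in some member of $\mathcal A$.

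**THEOREM 3.** *Let $\gamma\in(0,1/2)$. For every collection $\mathcal A$ and every integer $1\le k\le D^\gamma$,*
$$c_\gamma\ln N_k\le\bar r_k^2\le r_k^2\le r_k(\mathcal R^*)^2\le C_{\alpha,\beta}\ln N_k.$$

For nested sets $D=n$, so this extends the sparsity range solved in [12] to all collections. The next result concerns unrestricted means.

**THEOREM 4.** *For every collection $\mathcal A$,*
$$c\Big\{\ln(2N)+\frac w{\ln(2V)}\Big\}\le r_n^2\le r_n(\mathcal R^*)^2\le C_{\alpha,\beta}\{\ln(2N)+w\}.$$

*Comments.*

(i) The two bounds on $r_n$ differ by a factor of order at most $\sqrt{\ln(2V)}$, and $V\le\log_2(2N)$.

(ii) When $f$ is unrestricted, a separation of order $\sigma\sqrt{\ln(2N)}$ is needed for any $N$ distinct coordinate hypotheses, however much they overlap.

(iii) If $D\le C\ln(2N)$, then $w\le CL$ and so $r_n^2\asymp\ln(2N)$. For example, if the coordinates are the edges of the complete graph on $m\ge2$ vertices and $\mathcal A$ consists of the spanning trees, then $r_n^2\asymp m\ln m$.

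(iv) For the collection of all nonempty sets, $r_n\asymp\sqrt n$, while $\bar r_n\asymp n^{1/4}$ by [8]. Thus Theorem 6 of [12] can lose a power of $n$, even when the hypotheses are closed under intersection.

## 4. Perspectives

Two gaps remain when $V$ is unbounded. We do not know whether the factor $\ln(2V)$ in Theorem 4 is necessary. For the values of $k$ not covered by Theorems 3 and 4, Theorem 1 determines the rate only up to a factor $\sqrt V$.

We have not sought sharp constants. The test $\mathcal R^*$ involves a maximum over $\mathcal A$, which may be hard to compute for exponentially large collections. Unknown variance, dependent noise and hypotheses given by general linear subspaces are not treated here.

## 5. Proofs of the main results

By scaling, we take $\sigma=1$.

### 5.1. Two auxiliary lemmas

Let $f$ be a random vector independent of $Z$, let $f'$ be an independent copy, and let $Q$ be the law of $f+Z$. The usual second moment bound on the total variation distance reads
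$$4\,\mathrm{TV}(Q,P_0)^2\le\mathbb Ee^{\langle f,f'\rangle}-1.\tag{3}$$

**LEMMA 5.** *Assume that $\mathrm{TV}(Q,P_0)\le1/8$ and that, with probability at least $7/8$, $f$ is $k$-sparse and $\max_A\|f_A\|\ge u$. Then $\bar r_k\ge u$.*

*Proof.* Otherwise, some level $\alpha$ test rejects with $Q$-probability at least $7(1-\beta)/8$. This probability is also at most $\alpha+1/8$, which contradicts $\alpha+\beta\le1/2$. ∎

Up to constants, the next lemma follows from Talagrand's minoration for exponential variables [17]. We give a direct proof.

**LEMMA 6.** *Let $\mathcal U$ be a nonempty family of distinct sets, and let $Y=\max_{U\in\mathcal U}\|Z_U\|$. Then $\mathbb P(Y>\sqrt{\ln|\mathcal U|}-5)\ge15/16$.*

*Proof.* Let the $\eta_i$ be independent standard exponential variables. We show by induction on $|\mathcal U|$ that $\mathbb E\max_U\sum_{i\in U}\eta_i\ge\ln|\mathcal U|$. This is clear if $|\mathcal U|=1$.

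Otherwise, choose $i$ belonging to $e^a\ge1$ members and missing from $e^b\ge1$ members. Condition on $\eta_i$, and apply Jensen's inequality and the induction hypothesis to the two subfamilies with $i$ deleted. The expected maximum is then at least $\mathbb E\max(\eta_i+a,b)$. This equals $a+1$ if $a\ge b$, and $b+e^{a-b}$ otherwise. In both cases it is at least $\ln(e^a+e^b)$.

Writing $\eta_i=(Z_i^2+Z_i'^2)/2$, with $Z'$ an independent copy of $Z$, gives $\mathbb EY^2\ge\ln|\mathcal U|$. Since $Y$ is a 1-Lipschitz function of $Z$, the Gaussian Poincaré inequality gives $\mathrm{Var}\,Y\le1$. So $\mathbb EY\ge\sqrt{\ln|\mathcal U|}-1$, and Chebyshev's inequality concludes. ∎

### 5.2. Proof of the upper bound in Theorem 1

For $u\ge0$, one has $\mathbb P((Z_1^2-j)_+>u)\le e^{-(j+u)/2}$. Hence $\mathbb E(Z_1^2-j)_+^p\le p!\,2^pe^{-j/2}$ for all integers $p\ge1$. Bernstein's inequality ([9], Theorem 2.10) then shows that, with probability at least $1-2e^{-y}$,
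$$|T_{A,j}(Z)-T_{B,j}(Z)|\le4e^{-j/4}\sqrt{\delta(A,B)y}+2y.\tag{4}$$

Since $\sqrt D\le Cw$, we may take $\mathcal T_0=\{\varnothing\}$ in (2). Let $p^*$ be the smallest $p\ge1$ with $2^{2^p}\ge N+1$, so that $2^{p^*}\le CL$. We may also take $\mathcal T_{p^*}=\mathcal A\cup\{\varnothing\}$.

For $1\le p\le p^*$, apply (4) with $y=x+2^{p+1}$ to all pairs in $\mathcal T_p\times\mathcal T_{p-1}$. The total failure probability is at most $2e^{-x}\sum_{p\ge1}(2/e)^{2^{p+1}}\le e^{-x}$. Sum these bounds along the points of $\mathcal T_0,\dots,\mathcal T_{p^*}$ nearest to $A$, and use $xp^*\le x^2+CL$. With probability at least $1-e^{-x}$,
$$\max_A|T_{A,j}(Z)|\le C\big(we^{-j/4}\sqrt{1+x}+L+x^2\big).$$
Set $\Delta_j=C_{\alpha,\beta}(we^{-j/5}+L+j)$, with a large enough constant. Taking $x=\ln(1/\alpha_j)$ gives $q_j\le\Delta_j$. Taking $x=\ln(2/\beta)$ shows that, for each fixed $j$, $\min_AT_{A,j}(Z)\ge-\Delta_j$ with probability at least $1-\beta/2$.

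Let $f$ be $k$-sparse. On the support of $f$, we use
$$(X_i^2-j)_+\ge(Z_i^2-j)_++f_i^2+2f_iZ_i-j.$$
Elsewhere $X_i=Z_i$. Therefore
$$T_{A,j}(X)\ge T_{A,j}(Z)+\|f_A\|^2+2\langle f_A,Z\rangle-kj.\tag{5}$$
By a union bound, with probability at least $1-\beta/2$, all $A$ satisfy $\langle f_A,Z\rangle\ge-\|f_A\|\sqrt{2\ln(2N/\beta)}$. So, with probability at least $1-\beta$, $\mathcal R^*$ rejects every $A$ such that
$$\|f_A\|^2/2>2\Delta_j+kj+4\ln(2N/\beta).$$
Take $j=0$ if $w\le k$, and $j=\lceil5\ln(w/k)\rceil$ otherwise. In both cases $we^{-j/5}+kj\le Cg_k(w)$, which gives the upper bound. ∎

### 5.3. Proof of the lower bound in Theorem 1

We build an undetectable signal by moving randomly through $\mathcal A$ with shorter and shorter steps, adding some signal at each step. Lemmas 7 and 8 compare the amount that can be added with $w$. Lemma 9 turns the construction into a lower bound.

Let $m_0$ be the smallest power of $16$ that is at least $2D$. Set $m_l=m_016^{-l}$ and $b_l=m_{l+1}/4$. A level $l\ge0$ is *active* if $m_{l+1}\ge\max(L,4)$, in which case $b_l$ is an integer.

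For an active level $l$, a *step of level $l$ at $A\in\mathcal A$* consists of:

- a nonempty $\mathcal B\subset\mathcal A$ whose members are within distance $m_l$ of $A$;
- a number $s\in[0,1]$;
- sets $E_B\subset B$ for $B\in\mathcal B$, which have size $b_l$ if $s>0$ and are empty if $s=0$.

We require that, for $B,B'$ independent and uniform in $\mathcal B$,
$$\mathbb E\exp\big(s^2|E_B\cap E_{B'}|\big)\le1+4^{-l-3}.\tag{6}$$
Set $\Gamma_l=0$ for inactive $l$. For active $l$, define recursively
$$\Gamma_l(A)=\max\Big\{sb_l+\min_{B\in\mathcal B}\Gamma_{l+2}(B)\Big\},$$
where the maximum is over the steps of level $l$ at $A$. Finally, let $\Gamma=\max_A\max\{\Gamma_0(A),\Gamma_1(A)\}$. Note that $\Gamma\le\sum_lb_l\le D$.

The next proof starts by removing a common core, as in the spreadness arguments for sunflowers [4]. See [7] for sunflowers in VC classes.

**LEMMA 7.** *There is an absolute constant $C_0$ with the following property. Let $l$ be active and $m=m_{l+1}$. Let $\mathcal B_0\subset\mathcal A$ consist of $e^h$ sets within distance $m_l$ of $A\in\mathcal A$, with pairwise distances larger than $m$. If $h\ge C_0V\{\ln(2V)+l\}$, then there is a step of level $l$ at $A$ with $\mathcal B\subset\mathcal B_0$ and $sb_l=\sqrt{mh}/64$.*

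*Proof.* Put $u=h/V$ and $s^2=h/(256m)$. Since $h\le L\le m$, we have $s\le1$.

Start with $G=A$ and $\mathcal B_1=\mathcal B_0$. Suppose that, for some $B'\in\mathcal B_1$ and some $x\ge m/V$, more than a fraction $e^{-4s^2x}$ of the sets $B\in\mathcal B_1$ satisfy $|(B\cap B')\setminus G|\ge x$. Then keep only these sets in $\mathcal B_1$, and replace $G$ by $G\cup B'$. Repeat as long as possible.

Initially $|B\setminus G|\le16m$, and each round lowers this quantity by at least $x$ for every surviving $B$. So the values of $x$ sum to at most $16m$, and there are at most $16V$ rounds. At the end,
$$|\mathcal B_1|\ge e^{h-64s^2m}=e^{3h/4},\qquad|G|\le D+256Vm.$$

Let $G'$ be the union of $G$ and of the coordinates that belong to more than a fraction $e^{-u/4}$ of the members of $\mathcal B_1$. At most $16me^{u/4}$ such coordinates lie outside $G$. Since $u\ge C_0\{\ln(2V)+l\}$, for $C_0$ large enough,
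$$|G'|/m\le16^{l+1}+256V+16e^{u/4}\le e^{u/2}/60.$$
Consider the sets $B\in\mathcal B_1$ with $|B\setminus G'|<m/4$. Their intersections with $G'$ are at pairwise distances larger than $m/2$. By Haussler's bound, their number is at most
$$\max\{1,(60|G'|/m)^V\}\le e^{h/2}\le|\mathcal B_1|/2.$$
Let $\mathcal B$ consist of the other members of $\mathcal B_1$, and choose $E_B\subset B\setminus G'$ of size $m/4$ for each of them.

Let $Y=|E_B\cap E_{B'}|$, with $B,B'$ independent and uniform in $\mathcal B$. The definition of $G'$ gives $\mathbb EY\le me^{-u/4}/2$. The stopping rule gives $\mathbb P(Y\ge x)\le2e^{-4s^2x}$ for $x\ge m/V$. Splitting the integral at $m/V$, we obtain
$$\begin{aligned}\mathbb Ee^{s^2Y}-1&=\int_0^\infty s^2e^{s^2x}\,\mathbb P(Y>x)\,dx\\&\le s^2e^{s^2m/V}\,\mathbb EY+e^{-3s^2m/V}\le Vue^{-u/5}+e^{-u/100}.\end{aligned}$$
For $C_0$ large enough, this is at most $4^{-l-3}$, so (6) holds. ∎

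For $l\ge0$, let $e^{h_l}$ be the largest size of a subcollection of $\mathcal A$ that has pairwise distances larger than $m_{l+1}$ and lies within distance $m_l$ of some member of $\mathcal A$. The next proof applies Talagrand's greedy partitioning scheme [18], in the labelled form of [19], to the functions $\Gamma_l$.

**LEMMA 8.** *One has*
$$w\le C\Big(\Gamma+L+\sqrt D+\sum_{l\ge0}\sqrt{m_l\min\big[h_l,\,V\{\ln(2V)+l\}\big]}\Big).$$

*Proof.* We construct nested partitions of $\mathcal A$. Each cell of level $l$ has a centre, which belongs to the cell and is within distance $m_l$ of all its members. At level $0$ the only cell is $\mathcal A$, with any centre.

To split a cell of level $l$, choose a member maximising $\Gamma_{l+2}$. It is the centre of the first subcell, which consists of the members of the cell within distance $m_{l+1}$ of it. Remove this subcell and repeat on what remains. Label the subcells $1,2,\dots$ in this order.

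Fix $A\in\mathcal A$, and let $\pi_l$ and $J_l$ be the centre and the label of its cell of level $l$. Consider the centres of the first $J_{l+1}$ subcells of that cell. They are within distance $m_l$ of $\pi_l$ and have pairwise distances larger than $m_{l+1}$, so $\ln J_{l+1}\le h_l$. At each of them, $\Gamma_{l+2}$ is at least $\Gamma_{l+2}(\pi_{l+2})$, because $\pi_{l+2}$ had not yet been removed when that centre was chosen. By Lemma 7,
$$\Gamma_l(\pi_l)-\Gamma_{l+2}(\pi_{l+2})\ge\sqrt{m_{l+1}\ln J_{l+1}}/64$$
whenever $l$ is active and $\ln J_{l+1}\ge C_0V\{\ln(2V)+l\}$.

The left side is nonnegative for every $l$. Indeed, it vanishes if $l$ is inactive, and otherwise one can use the step with $\mathcal B=\{\pi_{l+2}\}$ and $s=0$. Its sum over $l$ telescopes and is at most $2\Gamma$. Moreover, the sum of $\sqrt{m_{l+1}L}$ over inactive levels is at most $CL$. Hence
$$\sum_{l\ge1}\sqrt{m_l\ln J_l}\le C\Big(\Gamma+L+\sum_{l\ge0}\sqrt{m_l\min\big[h_l,\,V\{\ln(2V)+l\}\big]}\Big).\tag{7}$$

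A cell of level $l\ge1$ is determined by $(J_1,\dots,J_l)$. Give it the weight $\prod_{i\le l}(4J_i^2)^{-1}$. The weights of all these cells sum to at most $\sum_{l\ge1}(\pi^2/24)^l\le1$. So, with probability at least $1-2e^{-x}$, for all $A$ and all $l\ge1$,
$$|Z(\pi_l)-Z(\pi_{l-1})|\le\Big[2m_{l-1}\Big\{x+\sum_{i\le l}\ln(4J_i^2)\Big\}\Big]^{1/2}.$$
We have $\pi_l=A$ as soon as $m_l<1$. Summing over $l$ and using the geometric decay of $m_l$ gives
$$|Z(A)-Z(\pi_0)|\le C\sqrt{D(1+x)}+C\sum_{l\ge1}\sqrt{m_l\ln J_l}.$$
We conclude by inserting (7), integrating the tail bound in $x$, and adding $\mathbb E|Z(\pi_0)|\le\sqrt D$. ∎

**LEMMA 9.** *For every $k$, $\bar r_k^2\ge c\,g_k(\Gamma)$.*

*Proof.* Let $\lambda=\min(k/16,\Gamma/2)$. If $\lambda<100$, then $g_k(\Gamma)\le1600\ln(1+n)$ because $\Gamma\le n$, and (1) suffices. Assume now that $\lambda\ge100$, and define $t>0$ by $\cosh(t^2)=1+(\Gamma/\lambda)^2$.

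*The prior.* Start from $f=0$ and from a pair $(l,A)$, with $l\in\{0,1\}$, such that $\Gamma_l(A)=\Gamma$. While $l$ is active, do the following.

1. Take a step attaining $\Gamma_l(A)$. Let $s_l$ be its parameter $s$, reduced just enough, if necessary, to keep the running sum of the $s_lb_l$ at most $\Gamma$. Put $\theta_l=s_l\lambda/\Gamma\le1/2$.
2. Draw $B_l$ uniformly from $\mathcal B$.
3. Add to $f$ a vector $v$ supported by $E_{B_l}$. Its coordinates there are independent, and equal $t$, $-t$ and $0$ with probabilities $\theta_l/2$, $\theta_l/2$ and $1-\theta_l$.
4. Replace $(l,A)$ by $(l+2,B_l)$.

By the definition of $\Gamma_l$, the unreduced sum is at least $\Gamma$ along every path $(B_l)$. Therefore $\sum_ls_lb_l=\Gamma$ and $\sum_l\theta_lb_l=\lambda$ along every path.

*Total variation.* Condition on everything drawn before level $l$. Two independent copies $v,v'$ of the added vector satisfy, by (6),
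$$\mathbb Ee^{\langle v,v'\rangle}=\mathbb E\big[1+\theta_l^2\{\cosh(t^2)-1\}\big]^{|E_B\cap E_{B'}|}=\mathbb E(1+s_l^2)^{|E_B\cap E_{B'}|}\le1+4^{-l-3}.$$
By (3) and translation invariance, adding $v$ changes the conditional law of $f+Z$ by at most $2^{-l-4}$ in total variation. Averaging over the past and summing over $l$ gives $\mathrm{TV}(Q,P_0)\le1/8$.

*Size of the signal.* Condition on the path. The coordinates of $f$ are then independent, and the expected number of nonzero ones is at most $\lambda$. By Markov's inequality, $f$ is $k$-sparse with probability at least $15/16$.

Let $A^*$ be the last set drawn, and consider a level with $s_l>0$. Then
$$\delta(B_l,A^*)\le m_{l+2}+m_{l+4}+\dots\le b_l/3,$$
and the later sets $E_{B_{l'}}$ have total size at most $b_l/255$. So at least $b_l/2$ elements of $E_{B_l}$ belong to $A^*$ and to no later $E_{B_{l'}}$. At each such $i$, we have $|f_i|\ge t$ with probability at least $\theta_l/2$, since one of the two signs achieves this whatever was added earlier.

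The number of $i\in A^*$ with $|f_i|\ge t$ is thus a sum of independent Bernoulli variables with mean at least $\lambda/4$. By Chernoff's bound, it is at least $\lambda/8$ with probability at least $1-e^{-\lambda/32}\ge15/16$. Lemma 5 gives
$$\bar r_k^2\ge\frac{\lambda t^2}8\ge\frac\lambda8\ln\Big(1+\frac\Gamma\lambda\Big)\ge\frac{g_k(\Gamma)}{128},$$
where the last inequality holds both for $\lambda=k/16$ and for $\lambda=\Gamma/2$. ∎

*End of the proof of Theorem 1.* Lemma 8 gives $w\le C(\Gamma+L+\sqrt{DV\ln(2V)})$. By the properties of $g_k$,
$$\rho_k\le C\big\{g_k(\Gamma)+L+Vg_k(\sqrt D)\big\}.$$
Sauer's lemma gives $L\le2V\ln(1+n)$. By Lemma 9 and (1), we obtain $\rho_k\le CV\bar r_k^2$. ∎

### 5.4. Proof of Corollary 2

In each case, the coordinates can be ordered so that all members of $\mathcal A$ are intervals. Thus $V\le2$ and $N\le n^2$. By Theorem 1 and (1), $r_k^2\asymp g_k(w)+\ln(1+n)$, and it remains to estimate $w$.

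By Doob's inequality, the largest absolute partial sum of $Z$ in a block of $p$ coordinates exceeds $x$ with probability at most $2e^{-x^2/(2p)}$. In case (c), a union bound over the maximal members gives $w\le C\max_j\sqrt{D_j\ln(1+j)}$. Conversely, the $j$ largest maximal members give $j$ independent Gaussian sums with variances at least $D_j$. Hence $w\ge c\sqrt{D_j\ln(1+j)}$ for every $j$.

In case (b), cut $\{1,\dots,n\}$ into consecutive blocks of length $D$, the last one possibly shorter. Each interval meets at most two blocks, so the same argument gives $w\asymp\sqrt{D\ln(en/D)}$.

Case (a) is case (c) with a single maximal member, together with $\ln(1+n)\le2g_k(\sqrt n)$. ∎

### 5.5. Proof of Theorem 3

Let $\mathcal U$ be the family counted by $N_k$. Since $k\le\sqrt D$, we have $N_k\ge2^k$ and $N_k\ge\binom Dk\ge D^{k/2}$. Hence $k\ln(2D)\le3\ln N_k$.

*Upper bound.* Let $Y=\max_{U\in\mathcal U}\|Z_U\|$ and $j=\lceil K\ln(N_k)/k\rceil$, with $K\ge16$. Since $\mathbb Ee^{\|Z_U\|^2/4}\le2^{k/2}\le N_k$,
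$$\mathbb P(Y^2>kj)\le N_k^2e^{-kj/4}\le e^{-j/8}.$$
As $j\ge K\ln2$, we can choose $K$, depending only on $\alpha,\beta$, so that $e^{-j/8}\le\min(\alpha_j,\beta)$. We also have $D\mu_j\le2De^{-j/2}\le1$.

On the event $\{Y^2\le kj\}$, each $A$ contains fewer than $k$ indices with $Z_i^2>j$, so $-1\le T_{A,j}(Z)\le kj$. In particular, $q_j\le kj$. On the same event, $|\langle f_A,Z\rangle|\le\|f_A\|\sqrt{kj}$ for every $k$-sparse $f$. By (5), every $A$ with $\|f_A\|\ge4\sqrt{kj}$ is then rejected. Finally, $kj\le C_{\alpha,\beta}\ln N_k$.

*Lower bound.* We build the prior from the maximiser of an auxiliary Gaussian sample; see [20] for a related use of priors in the study of Gaussian suprema.

Let $\xi$ be an independent copy of $Z$, let $U^*$ maximise $\|\xi_U\|$ over $\mathcal U$, and put $a=4\ln(100k)$. Set $f_i=\xi_i/2$ if $i\in U^*$ and $\xi_i^2>a$, and $f_i=0$ otherwise. Then $f$ is $k$-sparse and is supported by a member of $\mathcal A$. By Lemma 6, with probability at least $15/16$,
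$$4\|f\|^2\ge(\sqrt{\ln N_k}-5)_+^2-ka.$$

Let $S,S'$ be the supports of two independent copies $f,f'$. Then $\langle f,f'\rangle\le(\|f_{S'}\|^2+\|f'_S\|^2)/2$. By convexity, symmetry and conditioning on $S$,
$$\mathbb Ee^{\langle f,f'\rangle}\le\mathbb Ee^{\|f'_S\|^2}\le\Big(1+\mathbb E\big[e^{\xi_1^2/4}\mathbb 1_{\{\xi_1^2>a\}}\big]\Big)^k\le\big(1+\sqrt2e^{-a/4}\big)^k\le\frac{17}{16}.$$
By (3) and Lemma 5, $\ln N_k\le C\{\bar r_k^2+k\ln(1+k)\}$. Finally, (1) and $D\ge k^{1/\gamma}$ give
$$\bar r_k^2\ge\frac k2\ln\big(1+k^{1/(2\gamma)-1}\big)\ge c_\gamma k\ln(1+k),$$
which completes the proof. ∎

### 5.6. Proof of Theorem 4

The upper bound follows from Theorem 1, since $g_n(w)\le w$.

For the lower bound, fix $r>r_n$ and a multiple test $\mathcal R$ with $\mathrm{FWER}(\mathcal R)\le\alpha$ and $r_n(\mathcal R)<r$. Say that the test *succeeds* if it accepts every $A$ with $f_A=0$ and every accepted $A$ satisfies $\|f_A\|<r$. For every $f\in\mathbb R^n$, it succeeds with probability at least $1/2$. By (1) and Lemma 9,
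$$r^2\ge c\,(1+\sqrt D+\Gamma).\tag{8}$$

**Step 1: $h_l\le Cr^4/m_l$ for every $l$.** Put $m=m_{l+1}$. Let $\mathcal B$ be a subcollection attaining $h_l$, within distance $16m$ of some $A_0\in\mathcal A$. Draw $A$ uniformly from $\mathcal B$. Let $f$ vanish on $A$ and have independent coordinates $\pm\tau$ with uniform signs elsewhere, where $\tau^2=2r^2/m$.

Let $\hat A$ be an accepted member of $\mathcal B$ of largest size, or any member if none is accepted. If the test succeeds, then $|\hat A|\ge|A|$ and $\tau^2|\hat A\setminus A|<r^2$. So $\delta(\hat A,A)\le2|\hat A\setminus A|<m$, which forces $\hat A=A$.

The equal mixture of $\mathcal N(\tau,1)$ and $\mathcal N(-\tau,1)$ has density $e^{-\tau^2/2}\cosh(\tau x)$ with respect to $\mathcal N(0,1)$. Since $y^2/2-y^4/12\le\ln\cosh y\le y^2/2$, both Kullback–Leibler divergences between these two laws are at most $\tau^4/2$. The divergence of the law of $X$ given $A$ from the corresponding law for $A_0$ is therefore at most $8m\tau^4$. Fano's inequality gives
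$$h_l/2\le32r^4/m+\ln2.$$
The claim follows, because $m_l\le32D\le Cr^4$ by (8).

**Step 2: reduction of the bound $L\le Cr^2$ to one cell.** Let $l$ be the first level with $m_l\le r^2$. By Step 1, the partition of level $l$ in the proof of Lemma 8 has at most $\exp(\sum_{i<l}h_i)\le e^{Cr^2}$ cells. Let $\mathcal C$ be a largest cell and $A_0$ its centre. Define
$$\mathcal U=\{A\setminus A_0:A\in\mathcal C\},\qquad\mathcal W=\{A_0\setminus A:A\in\mathcal C\}.$$
All members of $\mathcal U$ and $\mathcal W$ have size at most $r^2$, and $N\le e^{Cr^2}|\mathcal U||\mathcal W|$. The next two steps bound these two cardinalities.

**Step 3: $\ln|\mathcal U|\le Cr^2$.** For each $U\in\mathcal U$, fix $A_U\in\mathcal C$ with $A_U\setminus A_0=U$, and call $U$ accepted if $A_U$ is. Let $M$ be the number of accepted members of $\mathcal U$.

Draw $U$ uniformly from $\mathcal U$. Let $f$ vanish on $A_0\cup U$ and have independent standard Gaussian coordinates elsewhere. Denote by $Q_U$ the law of $X$ given $U$, and define $Q_\varnothing$ in the same way. Then $dQ_U/dQ_\varnothing\le2^{r^2/2}$. With $y=|\mathcal U|2^{-r^2/2}/4$, we get
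$$\mathbb P(U\text{ is accepted},\ M\le y)\le\frac{2^{r^2/2}}{|\mathcal U|}\,\mathbb E_{Q_\varnothing}\big[M\mathbb 1_{\{M\le y\}}\big]\le\frac14.$$
Success implies that $U$ is accepted. So, with probability at least $1/4$, the test succeeds and $M>y$.

Now condition on $(U,X)$ with $M>y$. As $U'$ runs over the accepted members, $U'\setminus U$ takes more than $y2^{-r^2}$ distinct values. Success requires $\|f_{U'\setminus U}\|<r$ for all of them. Outside $A_0\cup U$, the conditional law of $f$ is that of $X/2+\xi/\sqrt2$, with $\xi$ standard Gaussian.

Anderson's inequality [5] states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. The conditional probability of success is therefore at most
$$\mathbb P_\xi\Big(\max_{U'\text{ accepted}}\|\xi_{U'\setminus U}\|\le\sqrt2\,r\Big).$$
If $\ln(y2^{-r^2})\ge(\sqrt2r+5)^2$, Lemma 6 bounds this by $1/16$, contradicting the probability $1/4$ found above. Hence $\ln(y2^{-r^2})<(\sqrt2r+5)^2$, which proves the claim.

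**Step 4: $\ln|\mathcal W|\le Cr^2$.** Put $u=(\sqrt{\ln|\mathcal W|}-5)/4$. We may assume that $u>r$. Let $\xi$ be an independent copy of $Z$, let $W^*$ maximise $\|\xi_W\|$ over $\mathcal W$, and set
$$f=u\,\xi_{W^*}/\|\xi_{W^*}\|.$$
By Lemma 6, with probability at least $15/16$, we have $|f_i|\le|\xi_i|/4$ for all $i$.

Let $\hat A$ be the first accepted member of $\mathcal C$ in a fixed order, or $A_0$ if there is none, and put $\hat W=A_0\setminus\hat A$. The vector $f$ is supported by $A_0$ and vanishes on some member of $\mathcal C$. So success implies $\|f_{\hat A}\|<r$, that is, $\|f_{\hat W}\|^2>u^2-r^2$. It follows that the event
$$F=\big\{\|\xi_{\hat W}\|^2\ge16(u^2-r^2)\big\}$$
has probability at least $7/16$.

Let $\mathbb P'$ be the law under which $\xi$ and $X$ are independent standard Gaussian vectors. The set $\hat W$ depends only on $X$ and has size at most $r^2$. Markov's inequality for $e^{\|\xi_{\hat W}\|^2/4}$ gives $\mathbb P'(F)\le2^{r^2/2}e^{-4(u^2-r^2)}$. Since $\|f\|=u$, the density of the actual law of $(\xi,X)$ with respect to $\mathbb P'$ has second moment $e^{u^2}$. By the Cauchy–Schwarz inequality,
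$$(7/16)^2\le2^{r^2/2}e^{4r^2-3u^2}.$$
Thus $u^2\le Cr^2$, which proves the claim. Steps 2 to 4 together give $L\le Cr^2$.

**Step 5: the width.** Let $l_0=\lceil\ln(2V)\rceil$, and consider the sum in Lemma 8. By Step 1, each term with $l\le l_0$ is at most $Cr^2$. The remaining terms sum to at most
$$C\sqrt{DV}\sum_{l>l_0}4^{-l}\sqrt l\le C\sqrt{DV}\,2^{-l_0}\le C\sqrt D.$$
With (8) and $L\le Cr^2$, Lemma 8 gives $w\le Cr^2\ln(2V)$. Letting $r$ decrease to $r_n$ completes the proof. ∎
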